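\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\phi^{\mathrm{CD}}}
\newcommand{\RCC}{\phi^{\mathrm{RCC}}}

\begin{document}
\title{Size-Exact Adaptive Tests of Linear Inequalities\\ in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined conditional chi-squared (RCC) test of Cox and Shi is valid in finite samples, is exact when all inequalities bind, and ignores distant inequalities, provided that the data are normal with known variance. We obtain all three properties for linear inequalities on the natural parameter of any regular exponential family with a Lebesgue density, and of any regular lattice family when the coefficients are rational. The third property needs a mild extra condition on a lattice. There is no restriction on the sample size, the dimension, or the number of inequalities. Our $p$-value is a ratio of two one-dimensional integrals and has no tuning parameter. In the normal model the test is the RCC test. Under i.i.d.\ sampling the two are uniformly asymptotically equivalent, so exactness costs no local power.
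\end{abstract}

\section{Introduction}

The main obstacle to testing several inequalities at once is that one does not know which of them bind. A critical value computed as if all of them did wastes power. The usual remedies select inequalities with the help of a tuning parameter (Andrews and Soares, 2010; Romano, Shaikh and Wolf, 2014).

Cox and Shi (2023, CS hereafter) avoid this choice. Their Theorem 1 concerns a normal vector with known variance.\footnote{Theorem numbers refer to the preprint, arXiv:1907.06317.} It shows that their RCC test (a) has level $\alpha$, (b) rejects with probability exactly $\alpha$ when all inequalities bind, and (c) is unaffected in the limit by inequalities that become infinitely slack. Without normality the guarantee is asymptotic, with the dimension held fixed. The gap can be large. In Example \ref{ex:gamma}, with independent exponential observations and the true variance supplied, the null rejection probability of the RCC test tends to one once there are many more inequalities than observations.

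This paper replaces the normal distribution in that theorem by a general exponential family. We construct a \emph{conditional directional} (CD) test of linear inequalities on the natural parameter. Theorem \ref{thm:main} proves (a), (b) and (c) for it, with finite sample bounds in (b) and (c) where CS have a special case and a limit. The CD test equals the RCC test in the normal model (Proposition \ref{prop:normal}) and is asymptotically equivalent to it more generally (Theorem \ref{thm:asy}). The hypotheses covered include bounds and orderings on gamma, Poisson and binomial means, affiliation in contingency tables, and sign restrictions on partial correlations.

Two existing ideas are used. The first is that a null parameter tilts the normal density monotonically along each ray that leaves the null set in a normal direction. Al Mohamad, van Zwet, Cator and Goeman (2020) used this for cones. CS extended it to polyhedra, and obtained exactness by prolonging the rays that leave facets into the interior. The second is the directional $p$-value for \emph{equality} hypotheses (Fraser and Massam, 1985; Skovgaard, 1988; Davison, Fraser, Reid and Sartori, 2014), which is known to be exact in several Gaussian models (McCormack et al., 2019; Di Caterina, Reid and Sartori, 2021). We add three things. We partition the sample space of a general family into rays, including the points at which no maximum likelihood estimator exists. We give a likelihood version of the interior refinement. Finally, we replace rays on a lattice by random monotone staircases, which keeps the argument exact for discrete data.

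Conditional likelihood ratio tests of order restrictions go back to Wollan and Dykstra (1986) and, in exponential families, to Iverson and Harp (1987). Their justification was asymptotic. Cox, Shi and Shimizu (2025) extend the asymptotic theory of CS to estimated coefficients. The conditional test of Andrews, Roth and Pakes (2023) is also built on the normal model. Koning and Bekker (2019) obtain finite sample tests from symmetry of the errors. Cohen and Sackrowitz (1998) treat exponential families with the inequalities in the alternative. Conditioning on a selected face is in the spirit of Fithian, Sun and Taylor (2014), and $p$-values with nondecreasing densities are studied by Sood (2024). We know of no earlier test with properties (a)--(c) for general exponential families.

Section 2 presents the test and the results, and Section 3 concludes. The proofs are in the appendix.

\section{Inference in Exponential Families}

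We observe a vector $X$ with density
\[
f_\theta(x)=h(x)\exp\{\theta'x-\psi(\theta)\},\qquad \theta\in\Theta=\{\theta\in\R^d:\psi(\theta)<\infty\}.
\]
The dominating measure is Lebesgue measure on $\R^d$ (the \emph{continuous case}) or counting measure on $\Z^d$ (the \emph{lattice case}). Typically $X$ is the sufficient statistic of a sample, whose size is absorbed in $h$ and $\psi$. The null hypothesis is
\[
H_0:\ \theta\in C=\{\theta\in\Theta:A\theta\le b\},
\]
where $A$ has rows $a_1',\dots,a_{d_A}'$. A subscript $J$ selects the rows indexed by $J$. Equalities are written as pairs of inequalities.

\begin{assumption}\label{as:main}
\textup{(a)} $\Theta$ is open and $X$ is not concentrated on a hyperplane.
\textup{(b)} In the lattice case, $A$ has integer entries.
\textup{(c)} $C\ne\emptyset$, and for each $j$ some $\theta\in\Theta$ violates the $j$th inequality and no other.
\end{assumption}

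Part (c) is a normalization. It holds after redundant rows are deleted one at a time, unless $C$ is empty or equal to $\Theta$. It implies that every inequality binds somewhere in $C$, that $a_j\neq0$, and that no row is a positive multiple of another. Every subsystem inherits it.

Write $\ell_x(\theta)=\theta'x-\psi(\theta)$ and $I(x)=\sup_\Theta\ell_x$. Let $M$ be the interior of the convex hull of the support. We use the following standard facts (Barndorff-Nielsen, 1978). The function $\psi$ is smooth with positive definite Hessian, and $\nabla\psi$ is a diffeomorphism from $\Theta$ onto $M$. For $x\in M$, the upper level sets of $\ell_x$ are compact subsets of $\Theta$. In the continuous case we take $h=0$ outside $M$. In the lattice case $I\le-\log h$. Thus $I(x)<\infty$ whenever $h(x)>0$.

\subsection{Test Construction}

\paragraph{Multipliers.} For $x$ with $\sup_C\ell_x<\infty$, consider the dual of restricted maximum likelihood:
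\begin{equation}\label{eq:dual}
\min_{\lambda\ge0}D_x(\lambda),\qquad D_x(\lambda)=I(x-A'\lambda)+b'\lambda=\sup_{\theta\in\Theta}\{\ell_x(\theta)+\lambda'(b-A\theta)\}.
\end{equation}
The constraints are affine and feasible in the open set $\Theta$. Hence the minimum is attained and equals $\sup_C\ell_x$ (Rockafellar, 1970, Theorem 28.2). Let $\hat\lambda(x)$ be the minimizer for which $(\mathbf 1'\lambda,\lambda_1,\dots,\lambda_{d_A})$ is lexicographically smallest.\footnote{It exists because the set of minimizers is closed. It is measurable by repeated use of Theorem 14.37 of Rockafellar and Wets (1998).} If $x\in M$, the restricted maximum likelihood estimator $\hat\theta$ exists, and the minimizers are the $\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
x=\nabla\psi(\hat\theta)+A'\lambda,\qquad \lambda'(b-A\hat\theta)=0.
\end{equation}

\paragraph{Labels.} Define
\[
g_j(x)=\sup\{\ell_x(\theta):\theta\in C,\ a_j'\theta=b_j\},\qquad
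\bar g_j(x)=\sup\{\ell_x(\theta):\theta\in\Theta,\ a_j'\theta\ge b_j\}.
\]
If $\hat\lambda(x)\ne0$, let $L(x)=\{j:\hat\lambda_j(x)>0\}$. Otherwise let $L(x)=\{j\}$, where $j$ is the smallest index maximizing $g_j(x)$. So a point that satisfies the null is assigned to the facet that fits it best.

\paragraph{The $p$-value.} In the continuous case put $[y]=y$ and $U=0$. In the lattice case let $[y]=\lceil y\rceil$, applied to each coordinate, and let $U$ be uniform on $(0,1)^{d_A}$ and independent of $X$. Let $J=L(X)$, $r=|J|$ and $\hat\lambda=\hat\lambda(X)$. If $r\ge2$, set
\begin{equation}\label{eq:p2}
\begin{gathered}
\delta(t)=\big[t([\hat\lambda_J]-U_J)\big]-[\hat\lambda_J],\qquad
q(t)=t^{r-1}h(X+A_J'\delta(t))\,e^{b_J'\delta(t)},\\
p=\int_1^\infty q(t)\,dt\Big/\int_0^\infty q(t)\,dt.
\end{gathered}
\end{equation}
If $J=\{j\}$, set
\begin{equation}\label{eq:p1}
\begin{gathered}
\delta(t)=[t-U_j],\qquad
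q(t)=1\{L(X+\delta(t)a_j)=\{j\}\}\,h(X+\delta(t)a_j)\,e^{b_j\delta(t)},\\
p=\int_0^\infty q(t)\,dt\Big/\int_{-\infty}^\infty q(t)\,dt.
\end{gathered}
\end{equation}
Here $q=0$ wherever $h=0$, and $p=1$ if the denominator is zero or infinite. The CD test is $\CD=1\{p\le\alpha\}$.

In the continuous case, \eqref{eq:p2} integrates along the ray from the fitted mean $\nabla\psi(\hat\theta)$ through $X$. In the lattice case the ray is a staircase and the integrals are sums. For a nonempty $K\subseteq\{1,\dots,d_A\}$, let $L_K$, $p_K$ and $\CD_K$ be computed from $(A_K,b_K)$ with the same $U$.

\subsection{Finite Sample Properties}

We measure the relevance of the inequalities outside $K$ by
\[
\varepsilon_K(\theta)=\Pr\nolimits_\theta\Big(\max_{k\notin K}\bar g_k(X)\ge\max_{j\in K}g_j(X)\Big),
\]
which is zero if no inequality is omitted. Roughly, it is the chance that reaching an omitted boundary costs no more likelihood than reaching a retained one.

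\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:main} holds. Let $\theta\in C$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[\textup{(a)}] $\E_\theta\CD\le\alpha$.
\item[\textup{(b)}] If the set $K$ of inequalities that bind at $\theta$ is nonempty, then $\E_\theta\CD\ge\alpha(1-\varepsilon_K(\theta))$. In particular, $\E_\theta\CD=\alpha$ if $A\theta=b$.
\item[\textup{(c)}] In the lattice case, suppose also that $I$ is strictly convex on $\{I<\infty\}$. Then for every nonempty $K$,
\[
\Pr\nolimits_\theta(\CD\ne\CD_K)\le2\alpha\,\varepsilon_K(\theta).
\]
\end{enumerate}
\end{theorem}

To compare with CS, we recall their test. Given an estimator $\tilde\theta$ with variance estimate $\Omega$, let $T$ be the minimum of $(\tilde\theta-\theta)'\Omega^{-1}(\tilde\theta-\theta)$ over $A\theta\le b$. Let $\bar\theta$ be the minimizer and $\hat r$ the rank of the rows active there. If $\hat r=1$ and row $j$ is active, let
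\[
\hat\tau=\min_{k\ne j}\frac{b_k-a_k'\bar\theta}{\|a_k\|_\Omega(1-c_{jk})},\qquad
\|a\|_\Omega^2=a'\Omega a,\qquad c_{jk}=\frac{a_j'\Omega a_k}{\|a_j\|_\Omega\|a_k\|_\Omega},
\]
with $\min\emptyset=\infty$. For $\alpha\le1/2$, the RCC test rejects exactly when $T>0$ and $P(\hat r,T,\hat\tau)<\alpha$. Here
\[
P(1,T,\tau)=\frac{1-\Phi(\sqrt T)}{\Phi(\tau)},\qquad P(r,T,\tau)=\Pr(\chi_r^2>T)\quad(r\ge2).
\]

\begin{proposition}\label{prop:normal}
Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ known and positive definite, so that $\theta=\Sigma^{-1}\mu$ and linear inequalities in $\mu$ are linear in $\theta$. Under Assumption \ref{as:main}\textup{(c)} and for $\alpha\le1/2$, $\CD=\RCC$ almost surely.
\end{proposition}

\noindent\textbf{Remarks.}
(1) By Proposition \ref{prop:normal}, parts (a) and (b) contain the corresponding parts of Theorem 1 of CS. Part (c) gives a rate for their part (c). Take $\Sigma$ to be the identity and let $s_j$ be the distance from $\mu$ to the $j$th hyperplane. Suppose $\Delta=\min_{k\notin K}s_k-\min_{j\in K}s_j>0$. The point of the nearest hyperplane closest to $\mu$ lies in $C$, so the triangle inequality gives $\varepsilon_K\le\Pr(\chi_d^2\ge\Delta^2/4)$.

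(2) Consider i.i.d.\ sampling at a fixed boundary point $\theta$ with binding set $K$. For $k\notin K$, the per-observation difference $\bar g_k-\ell(\theta)$ is a continuous function of the sample mean and is negative at the population mean. Also $g_j\ge\ell(\theta)$ for $j\in K$. By Chernoff's bound, the rejection probability is therefore exponentially close to $\alpha$ as $n\to\infty$.

(3) With a single inequality, scaled to have coprime coefficients in the lattice case, \eqref{eq:p1} gives the uniformly most powerful unbiased test (Lehmann and Romano, 2005, Theorem 4.4.1). By part (c), the CD test reduces to that test when the other inequalities are distant.

(4) The extra condition in (c) holds whenever $\Theta=\R^d$, as in binomial, multinomial and Poisson models. In that case $I(x)$ is, up to a constant, the attained minimum of relative entropy over distributions with mean $x$ (Donsker and Varadhan, 1976, Section 5). Relative entropy is strictly convex.

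(5) Rational rows can be rescaled to satisfy Assumption \ref{as:main}(b), and rationality cannot be dropped. Take one inequality whose row $a$ is not a multiple of an integer vector. The projection onto $a^\perp$ is then injective on $\Z^d$, so $X$ is complete for the subfamily $\{a'\theta=b\}$. Any test that is exact there rejects with probability $\alpha$ at every support point, and so has trivial power.

(6) Randomization is used only on lattices. Rejecting only when $p\le\alpha$ for all values of $U$ gives a nonrandomized test that still satisfies (a). \qed

\subsection{Examples}

\begin{example}\label{ex:gamma}
Let $X_1,\dots,X_d$ be independent, with $X_j$ the sum of $n$ independent exponential variables of mean $\mu_j$. The moment inequalities $\mu_j\le1$ read $\theta_j\le-1$. Here $\hat\lambda_j=(X_j-n)^+$, and for $r\ge2$,
\[
q(t)\propto t^{r-1}\prod_{j\in J}(n+t\hat\lambda_j)^{n-1}e^{-t\hat\lambda_j}.
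\]
The CD test has size exactly $\alpha$ for all $n$ and $d$.

Now apply the RCC test to the sample means at $\mu=\mathbf 1$, using the true variance. With $Z_j=(X_j-n)/\sqrt n$ we have $T-\hat r=\sum_j\{(Z_j^+)^2-1\{Z_j>0\}\}$. Integration by parts gives $\E((X_j-n)^+)^2=\E X_j1\{X_j>n\}$, so each summand has mean $\E Z_j^+/\sqrt n$. Since $\E Z_j^4\le9$, H\"older's inequality gives $\E Z_j^+\ge1/6$. Thus $T-\hat r$ has mean at least $d/(6\sqrt n)$ and variance $O(d)$. The critical value is at most $\hat r+\sqrt{2d/\alpha}$ by Chebyshev's inequality. If $d/n\to\infty$, the RCC test rejects this true null with probability tending to one.
\end{example}

\begin{example}
Two ordered categorical variables with positive cell probabilities $\pi_{ik}$ are affiliated if $\pi_{ik}\pi_{i+1,k+1}\ge\pi_{i,k+1}\pi_{i+1,k}$ for all $i,k$. These inequalities are linear, with integer coefficients, in the multinomial natural parameters $\log(\pi_{ik}/\pi_{11})$. The CD test is valid for every affiliated distribution, however sparse the table, and is exact under independence. For a $2\times2$ table it is the randomized Fisher test.
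\end{example}

\begin{example}
Let $S$ be a $k\times k$ Wishart matrix with $N\ge k$ degrees of freedom and unknown scale $\Sigma$. All partial correlations are nonnegative exactly when the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. This gives $k(k-1)/2$ linear inequalities in the natural parameter. Let $m$ be $N$ times the restricted estimate of $\Sigma$. For $r\ge2$, $q(t)=t^{r-1}\det(m+t(S-m))^{(N-k-1)/2}$ on the range where the matrix is positive definite. The test is valid even when $N=k$, and is exact when $\Sigma$ is diagonal.
\end{example}

\subsection{Asymptotics}

A test can be exact and still have no power. We now show that the CD test gives up nothing to the RCC test at first order.

\begin{assumption}\label{as:iid}
$X$ is the sum of $n$ i.i.d.\ vectors from a fixed exponential family that satisfies Assumption \ref{as:main}\textup{(a)} and has cumulant function $\psi_1$. In the lattice case, the differences of its support points generate $\Z^d$. In the continuous case, for each compact subset of $\Theta$ there is an $n_0$ such that the sum of $n_0$ observations has a density bounded uniformly over that subset.
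\end{assumption}

Apply the RCC test to the unrestricted maximum likelihood estimator $\tilde\theta$ with $\Omega=(n\nabla^2\psi_1(\tilde\theta))^{-1}$. Define it arbitrarily if $\tilde\theta$ does not exist.

\begin{theorem}\label{thm:asy}
Suppose Assumption \ref{as:iid} holds. Fix $A$, $\alpha\in(0,1/2)$ and a compact set $\Theta_0\subset\Theta$. Let $B$ be the set of $b$ for which Assumption \ref{as:main} holds and $C\cap\Theta_0\ne\emptyset$. Then
\[
\lim_{n\to\infty}\ \sup_{b\in B}\ \sup_{\theta\in\Theta_0}\Pr\nolimits_\theta(\CD\ne\RCC)=0.
\]
\end{theorem}

\noindent\textbf{Remarks.}
(1) The supremum covers the null, local alternatives and fixed alternatives, with any pattern of drifting slackness. No rank condition is imposed on $A$.

(2) The proof is uniform in $U$. The conclusion therefore also holds for the nonrandomized test in Remark (6) above. \qed

\section{Conclusion}

The finite sample properties of the RCC test extend from the normal model to continuous and lattice exponential families, with no loss of local power. Two limits remain. The family must be correctly specified, so our results do not replace the nonparametric asymptotic theorem of CS. The inequalities must also be linear in the natural parameter. For independent coordinates from a common one-parameter family, this includes bounds and orderings on the means. It does not include arbitrary linear restrictions on the means of a non-normal family.

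\appendix
\section{Proof of Theorem \ref{thm:main}}

\subsection{Auxiliary Lemmas}

Assumption \ref{as:main} is maintained throughout. The first lemma shows that the points whose multipliers have a given support form a union of translated cones.

\begin{lemma}\label{lem:cone}
Let $J$ be the support of $\hat\lambda(x)$.
\textup{(a)} The rows of $A_J$ are linearly independent.
\textup{(b)} If $\lambda\ge0$ is supported in $J$ and $x^*=x+A'(\lambda-\hat\lambda(x))$, then $\hat\lambda(x^*)=\lambda$.
\end{lemma}

The next lemma describes the points with label $\{j\}$.

\begin{lemma}\label{lem:facet}
\textup{(a)} If $\hat\lambda(x)=0$, then $\max_k\bar g_k(x)=\max_kg_k(x)$.

\textup{(b)} Let $L(x)=\{j\}$ and $x^*=x+ta_j$, with $t>0$ and $I(x^*)<\infty$. If $x^*\in M$, or if $I$ is strictly convex on $\{I<\infty\}$, then $L(x^*)=\{j\}$.

\textup{(c)} Let $\hat\theta\in C$ satisfy $a_j'\hat\theta=b_j$, and let $x=\nabla\psi(\hat\theta)+ta_j\in M$ with $t<0$. If $\bar g_k(x)<\bar g_j(x)$ for all $k\ne j$, then $L(x)=\{j\}$. If $\bar g_k(x)>\bar g_j(x)$ for some $k$, then $L(x)\ne\{j\}$.
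\end{lemma}

The third lemma says when omitting inequalities leaves the label unchanged.

\begin{lemma}\label{lem:sub}
If $I(x)<\infty$ and $\max_{k\notin K}\bar g_k(x)<\max_{j\in K}g_j(x)$, then $L(x)=L_K(x)$.
\end{lemma}

For the last lemma we define the \emph{ray} $W$ on which the data lie and their position $\rho$ on it. If $L(X)=J$ with $r=|J|\ge2$, put $\beta=X-A_J'[\hat\lambda_J]$. Write $[\hat\lambda_J]-U_J=\rho\omega$, with $\rho>0$ and $\omega$ in the unit simplex. Let $W=(J,\beta,\omega)$ and
\[
q_W(s)=s^{r-1}h(\beta+A_J'[s\omega])e^{b_J'[s\omega]},\qquad s>0.
\]
If $L(X)=\{j\}$, write $X=\beta+\kappa a_j$. In the continuous case $\beta$ is the projection of $X$ onto $a_j^\perp$. In the lattice case it is a fixed representative of the coset $X+\Z a_j$. Let $\rho=\kappa-U_j$, $W=(\{j\},\beta)$ and
\[
q_W(s)=1\{L(\beta+[s]a_j)=\{j\}\}\,h(\beta+[s]a_j)e^{b_j[s]},\qquad s\in\R.
\]
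Substituting $s=t\rho$ in \eqref{eq:p2} and $s=\rho+t$ in \eqref{eq:p1} shows that
\begin{equation}\label{eq:tail}
p=\int_\rho^\infty q_W\Big/\int q_W\qquad\text{whenever }0<\int q_W<\infty.
\end{equation}

\begin{lemma}\label{lem:ray}
Let $\theta\in C$. For almost every $W$, either $p=1$ on the ray, or \eqref{eq:tail} holds and $p$ has a nondecreasing conditional density on $(0,1)$ given $W$. The second alternative holds if $|J|=1$ or $A_J\theta=b_J$. If $A_J\theta=b_J$, the conditional density is uniform.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\underline{Part (a).} A nondecreasing density on $(0,1)$ gives mass at most $\alpha$ to $(0,\alpha]$. Lemma \ref{lem:ray} therefore yields $\Pr(p\le\alpha\mid W)\le\alpha$ almost surely.

\underline{Part (b).} The conditional probability equals $\alpha$ on $\{L(X)\subseteq K\}$, an event determined by $W$. By Lemma \ref{lem:sub}, this event has probability at least $1-\varepsilon_K(\theta)$.

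\underline{Part (c).} Let $E=\{L(X)=L_K(X)\}$. Lemma \ref{lem:sub} gives $\Pr(E^c)\le\varepsilon_K(\theta)$. We show that
\begin{equation}\label{eq:oneside}
\Pr(p\le\alpha<p_K\mid W)\le\alpha\Pr(E^c\mid W).
\end{equation}

Suppose $|J|\ge2$. If the two labels agree at one point of the ray, then $\hat\lambda$ is supported in $K$ there, so it is also the multiplier of the subsystem. By Lemma \ref{lem:cone}(b), applied to both systems, the multipliers agree along the whole ray, and $p=p_K$. Otherwise $E$ fails on the whole ray, and \eqref{eq:oneside} follows from the proof of part (a). The latter also happens if $J=\{j\}$ with $j\notin K$.

Suppose $J=\{j\}$ with $j\in K$. Let $\pi$ be the fraction of $\int q_W$ contributed by positions at which $L_K=\{j\}$. By Lemma \ref{lem:facet}(b) for the subsystem, these positions form an upper subset of $\{q_W>0\}$. Hence $E=\{p\le\pi\}$ up to a null set. If $\pi=0$, we are in the preceding situation, so let $\pi>0$.

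On $E$, Lemma \ref{lem:facet}(b) for both systems shows that every higher position with $h>0$ has both labels equal to $\{j\}$. So $p$ and $p_K$ have the same numerator in \eqref{eq:tail}. The denominator of $p_K$ is almost surely finite and is at least $\pi\int q_W$. Thus $p_K\le p/\pi$ on $E$, while $p>\pi\ge\alpha\pi$ off $E$. It follows that
\[
\{p\le\alpha<p_K\}\subseteq\{\alpha\pi<p\le\alpha\}.
\]
If $\gamma$ is the nondecreasing conditional density of $p$, then
\[
\int_{\alpha\pi}^\alpha\gamma(u)\,du=\alpha\int_\pi^1\gamma(\alpha u)\,du\le\alpha\int_\pi^1\gamma(u)\,du=\alpha\Pr(E^c\mid W).
\]
This proves \eqref{eq:oneside}.

The parameter $\theta$ also satisfies the subsystem. We may therefore repeat the argument with the two systems interchanged, conditioning on the ray of the subsystem. This gives $\Pr(p_K\le\alpha<p)\le\alpha\Pr(E^c)$. Adding the two bounds completes the proof. \qed

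\subsection{Proof of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Put $F(\delta)=D_x(\hat\lambda+\delta)$, where $\hat\lambda=\hat\lambda(x)$. Call $\delta$ \emph{improving} if $(F(\delta),\mathbf 1'\delta,\delta_1,\dots,\delta_{d_A})$ is lexicographically smaller than $(F(0),0,\dots,0)$. By convexity, if $\delta$ is improving then so is $\epsilon\delta$ for $0<\epsilon<1$. No improving $\delta$ has $\hat\lambda+\delta\ge0$. Hence there is none in the cone $N=\{\delta:\delta_k\ge0\text{ for }k\notin J\}$.

(a) Suppose $\delta\ne0$ is supported in $J$ and $A'\delta=0$. Then $F(\pm\delta)=F(0)\pm b'\delta$, so one of $\pm\delta\in N$ is improving. This is a contradiction.

(b) We have $D_{x^*}(\lambda+\delta)=F(\delta)+b'(\lambda-\hat\lambda)$. In particular $\sup_C\ell_{x^*}\le D_{x^*}(\lambda)<\infty$. Since $\lambda+\delta\ge0$ implies $\delta\in N$, no feasible point improves on $\lambda$.
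\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:facet}]
(a) Here $\sup_C\ell_x=I(x)$. Given $\theta\in\Theta$ with $a_k'\theta\ge b_k$ and $\epsilon>0$, choose $\theta^\circ\in C$ with $\ell_x(\theta^\circ)\ge\ell_x(\theta)-\epsilon$. The segment from $\theta^\circ$ to $\theta$ contains a point of $C$ at which some inequality binds. By concavity, $\ell_x\ge\ell_x(\theta)-\epsilon$ at that point. This gives one inequality, and $g_k\le\bar g_k$ gives the other.

(b) If $\hat\lambda(x)\ne0$, apply Lemma \ref{lem:cone}(b). So let $\hat\lambda(x)=0$. Because $a_j'\theta\le b_j$ on $C$, we have $g_k(x^*)\le g_k(x)+tb_j$, with equality for $k=j$. Hence $j$ is also the smallest maximizer at $x^*$, which settles the case $\hat\lambda(x^*)=0$.

Suppose $\hat\lambda(x^*)\neq0$. By part (a), every $\theta\in\Theta\setminus C$ with $a_j'\theta\le b_j$ satisfies
\[
\ell_{x^*}(\theta)\le g_j(x)+tb_j=g_j(x^*)\le\sup_C\ell_{x^*}.
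\]
So keeping only the $j$th inequality does not change the restricted supremum. By duality for that single inequality, $D_{x^*}$ has a minimizer $se_j$, where $e_j$ is the $j$th unit vector. We have $s>0$ because $\hat\lambda(x^*)\ne0$.

All minimizers $\lambda$ share the same $A'\lambda$, by \eqref{eq:kkt} or by strict convexity. They therefore share the same $b'\lambda$, and
\[
\sum_{k\ne j}\lambda_k(a_k',b_k)=(s-\lambda_j)(a_j',b_j).
\]
If $\lambda_j<s$, the $j$th inequality is implied by the others, contrary to Assumption \ref{as:main}(c). So $\mathbf 1'\lambda\ge s$, with equality only for $\lambda=se_j$. Thus $\hat\lambda(x^*)=se_j$.

(c) Since $\nabla\ell_x(\hat\theta)=ta_j$ with $t<0$, we have $g_j(x)=\bar g_j(x)=\ell_x(\hat\theta)<I(x)$. Under the first condition, every $\bar g_k(x)$ is less than $I(x)$. The unrestricted maximizer then lies in $C$, so $\hat\lambda(x)=0$, and $j$ is the unique maximizer of $g_k(x)$.

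For the second claim, suppose $L(x)=\{j\}$. If $\hat\lambda(x)=se_j$ with $s>0$, then by \eqref{eq:kkt} the restricted estimator maximizes $\ell_x$ on $\{a_j'\theta=b_j\}$. So does $\hat\theta$. Strict concavity makes the two equal, which forces $s=t<0$, a contradiction. Hence $\hat\lambda(x)=0$, and part (a) gives $\bar g_k(x)\le g_j(x)=\bar g_j(x)$ for all $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Let $\bar g=\max_{k\notin K}\bar g_k(x)$ and $v=\sup_C\ell_x$, so that $v>\bar g$. Every $\theta$ with $\ell_x(\theta)>\bar g$ satisfies the omitted inequalities. The two systems thus have the same restricted supremum, and every minimizer of the reduced dual, padded with zeros, minimizes $D_x$.

Conversely, let $\lambda$ minimize $D_x$, and take $\theta_i\in C$ with $\ell_x(\theta_i)\to v$. By \eqref{eq:dual}, $\lambda'(b-A\theta_i)\to0$. If $\lambda_k>0$, then $a_k'\theta_i\to b_k$. Mix $\theta_i$, with vanishing weight, with a fixed point that violates inequality $k$, so as to land on $\{a_k'\theta=b_k\}$. Concavity gives $\bar g_k(x)\ge v$, so $k\in K$. The two duals therefore have the same minimizers and the same $\hat\lambda$.

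Finally, for $j\in K$, the subsystem's version of $g_j(x)$ is at least $g_j(x)$, and equals it whenever it exceeds $\bar g$. Also $g_k(x)\le\bar g$ for $k\notin K$. So the maximizing indices coincide as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ray}]
Fix $J$ with $r\ge2$. By Lemma \ref{lem:cone}, the points with label $J$ form a disjoint union of sets $\{\beta+A_J'[y]:y\in(0,\infty)^r\}$. On each of them the base point $\beta$ is constant and $[\hat\lambda_J]=[y]$. In the lattice case this uses the integrality of $A$ and the inequality $\hat\lambda_j-\lceil\hat\lambda_j\rceil+\lceil y_j\rceil>0$.

On $\{L(X)=J\}$, the pair $(\beta,Y)$ with $Y=[\hat\lambda_J]-U_J$ has density $f_\theta(\beta+A_J'[y])$ with respect to $\nu(d\beta)\,dy$, where $\nu$ does not depend on $\theta$. In the lattice case $\nu$ is counting measure, because $U_J$ spreads each integer point uniformly over its unit cube. In the continuous case, any two translates of the cone $A_J'(0,\infty)^r$ within one coset of the row space of $A_J$ intersect. Each coset thus contains at most one base point, and the claim follows from Fubini's theorem.

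In polar coordinates $y=s\omega$, the conditional density of $\rho$ given $W$ is proportional to $q_W(s)w(s)$, where
\[
w(s)=\exp\{-(b_J-A_J\theta)'[s\omega]\}.
\]
For $J=\{j\}$, Fubini's theorem gives the same statement with $w(s)=\exp\{-(b_j-a_j'\theta)[s]\}$. In both cases $w$ is nonincreasing, because $A\theta\le b$ and each coordinate of $[s\omega]$ or $[s]$ is nondecreasing in $s$. It is constant if $A_J\theta=b_J$.

Almost surely $\int q_W>0$. If some $\theta^*\in\Theta$ has $A_J\theta^*=b_J$, then $q_W$ is proportional to a section of the integrable function $f_{\theta^*}$, including the Jacobian. Hence $\int q_W<\infty$ almost surely. Such a $\theta^*$ exists if $|J|=1$ or $A_J\theta=b_J$.

If the integral is infinite, then $p=1$. Otherwise let $Q$ be the law with density proportional to $q_W$, and let $G$ be its continuous survival function. Then $p=G(\rho)$. Under $Q$, the variable $G(\rho)$ is uniform and $\rho=G^{-1}(G(\rho))$ almost surely, where the generalized inverse $G^{-1}$ is nonincreasing. The conditional density of $p$ is therefore proportional to $w\circ G^{-1}$, which is nondecreasing.
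\end{proof}

\section{Proofs of Proposition \ref{prop:normal} and Theorem \ref{thm:asy}}

Both proofs use the following observation. If $A_J\hat\theta=b_J$, then $h(X+A_J'\delta)e^{b_J'\delta}$ is proportional, as a function of $\delta$, to $f_{\hat\theta}(X+A_J'\delta)$.

\subsection{Proof of Proposition \ref{prop:normal}}

Both tests are invariant under invertible linear transformations, so let $\Sigma$ be the identity. Then $\hat\theta=\bar\theta$ is the projection of $X$ onto $C$, and $T=\|A'\hat\lambda\|^2$. Let $J$ be the support of $\hat\lambda$. An active row outside the span of $A_J$ would confine $X$ to one of finitely many hyperplanes. Hence $\hat r=|J|$ almost surely.

If $|J|\ge2$, then $q(t)\propto t^{r-1}e^{-t^2T/2}$, and $p=\Pr(\chi_r^2>T)$.

If $J=\{j\}$, the points $\hat\theta+za_j/\|a_j\|$ with $z>0$ have label $\{j\}$ by Lemma \ref{lem:cone}(b). At $z=-w<0$ we have $2(I-\bar g_k)=(d_k^+)^2$, where
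\begin{equation}\label{eq:dk}
d_k=(b_k-a_k'\hat\theta)/\|a_k\|+wc_{jk},\qquad d_j=w.
\end{equation}
By Lemma \ref{lem:facet}(c), the label is $\{j\}$ for $w<\hat\tau$ and is not $\{j\}$ for $w>\hat\tau$. Therefore $p=(1-\Phi(\sqrt T))/\Phi(\hat\tau)$.

In these two cases $p=P(\hat r,T,\hat\tau)$, which equals $\alpha$ with probability zero. If $J=\emptyset$, the RCC test accepts. In that case $q$ in \eqref{eq:p1} is an indicator times a normal density whose center is almost surely positive. The indicator is one for $t\ge0$ by Lemma \ref{lem:facet}(b). So $p>1/2$, and the CD test accepts as well. \qed

\subsection{A Local Limit Lemma}

Write $V(\theta)=\nabla^2\psi_1(\theta)$, and let $\varphi_V$ be the $N(0,V)$ density. In the continuous case we use the continuous version of $f_\theta$, which exists for large $n$. By Fubini's theorem, the choice of version changes $p$ only on a null set.

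\begin{lemma}\label{lem:llt}
Suppose Assumption \ref{as:iid} holds. Put $z=(x-n\nabla\psi_1(\theta))/\sqrt n$. Uniformly over $x$ in $\R^d$ or $\Z^d$ and over $\theta$ in a compact subset of $\Theta$,
\[
n^{d/2}f_\theta(x)-\varphi_{V(\theta)}(z)\to0\qquad\text{and}\qquad n^{d/2}f_\theta(x)=O(e^{-\|z\|}).
\]
\end{lemma}

\begin{proof}
Let $\zeta_\theta$ be the characteristic function of one centered observation. Uniformly over the compact set, $\zeta_\theta(s/\sqrt n)^n\to e^{-s'V(\theta)s/2}$ for each $s$, and $|\zeta_\theta(s)|\le e^{-c\|s\|^2}$ near $s=0$. Away from the origin, $|\zeta_\theta(s)|$ is uniformly bounded below one. In the lattice case this holds on $[-\pi,\pi]^d$, by continuity and the condition on the support. In the continuous case it holds on $\R^d$, by continuity and the Riemann--Lebesgue lemma applied to an $L^1$-compact family of densities. In that case $\int|\zeta_\theta|^{2n_0}$ is also uniformly bounded, by Plancherel's theorem. Fourier inversion gives the first claim.

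For the second claim, let $z\ne0$ and $\theta^*=\theta+z/(\|z\|\sqrt n)$. A Taylor expansion gives $f_\theta(x)=f_{\theta^*}(x)\exp\{-\|z\|+O(1)\}$. Now apply the first claim on a slightly larger compact set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:asy}}

Take arbitrary sequences $\theta_n\in\Theta_0$ and $b_n\in B$. After passing to a subsequence, we may assume that:
\begin{itemize}
\item $\theta_n\to\theta_0$;
\item $\sqrt n(b_n-A\theta_n)\to\sigma\in[-\infty,\infty]^{d_A}$;
\item $\Delta_n=\sqrt n\,\mathrm{dist}(\theta_n,\{A\theta\le b_n\})$ is bounded or diverges.
\end{itemize}
Put $V=V(\theta_0)$. Then $Z_n=\sqrt n(\tilde\theta-\theta_n)$ converges in distribution to $Z\sim N(0,V^{-1})$. By the Skorokhod representation we may assume that the convergence is almost sure. It suffices to show that, for almost every $Z$ and every sequence of values of $U$, the tests eventually agree. Fix such a realization. We may pass to a further subsequence on which the support $J$ of $\hat\lambda$ and the label are constant.

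\underline{Step 1: Notation.} The likelihood at $\hat\theta$ is at least its value at a point of $C\cap\Theta_0$, and $X/n\to\nabla\psi_1(\theta_0)$. Hence $\hat\theta$ stays in a compact convex subset of $\Theta$. Put
\[
m=n\nabla\psi_1(\hat\theta),\qquad y=(X-m)/\sqrt n=A'\hat\lambda/\sqrt n,\qquad \hat u=\sqrt n(\hat\theta-\tilde\theta).
\]
Then $\|y\|$ and $\|\hat u\|$ are of the same order.

When $r=|J|\ge2$, let $x(t)=X+A_J'\delta(t)$ and $\iota(t)=1\{t>0\}$. When $J=\{j\}$, let $x(t)=X+\delta((t-1)\hat\lambda_j)a_j$ and $\iota(t)=1\{L(x(t))=\{j\}\}$. In both cases,
\begin{equation}\label{eq:pt}
p=\frac{\int_1^\infty\iota(t)t^{r-1}f_{\hat\theta}(x(t))\,dt}{\int_{\R}\iota(t)t^{r-1}f_{\hat\theta}(x(t))\,dt},
\qquad
\frac{x(t)-m}{\sqrt n}=ty+O\Big(\frac{1+|t|}{\sqrt n}\Big),
\end{equation}
uniformly in $U$. For $r=1$, Lemma \ref{lem:cone}(b) gives $\iota(t)=1$ whenever $x(t)-m$ is a positive multiple of $a_j$.

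\underline{Step 2: Distant alternatives.} If $\Delta_n\to\infty$, then $T\to\infty$, so the RCC test eventually rejects. Also $\|y\|\to\infty$. By Lemma \ref{lem:llt}, the range $1\le t\|y\|\le2$ contributes at least $cn^{-d/2}\|y\|^{-r}$ to the denominator in \eqref{eq:pt}. The numerator is at most $c'n^{-d/2}\int_1^\infty t^{r-1}e^{-t\|y\|/2}dt$. Thus $p\to0$, and the CD test rejects too.

From now on $\Delta_n$ is bounded. Then $\sigma>-\infty$ in every coordinate. Moreover $\hat u$ is bounded, by concavity and a quadratic expansion of the likelihood. Hence $\hat\theta\to\theta_0$ and $y=-V\hat u+o(1)$.

\underline{Step 3: The case $J=\emptyset$.} Here $\tilde\theta\in C$, and the RCC test accepts. Let $L(X)=\{j\}$. In \eqref{eq:p1}, $q(t)$ is proportional to the indicator times
\[
f_{\tilde\theta}(X+\delta(t)a_j)\exp\{\delta(t)(b_j-a_j'\tilde\theta)\}.
\]
The exponential is at least one for $t\ge0$ and at most one for $t\le0$. For any fixed $R$, Lemma \ref{lem:facet}(b) shows that the indicator is eventually one on $0\le t\le R\sqrt n$. Applying Lemma \ref{lem:llt} and letting $R\to\infty$ gives $\liminf p\ge1/2>\alpha$. So the CD test accepts.

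\underline{Step 4: Limits when $J\ne\emptyset$.} Let $s_n=\sqrt n(b_n-A\tilde\theta)$, which converges to $s=\sigma-AZ$. Since $A_J\hat u=s_{n,J}$, the vector $s_J$ is finite. Define
\[
\lambda^J=-(A_JV^{-1}A_J')^{-1}s_J,\qquad u^J=-V^{-1}A_J'\lambda^J,\qquad T^J=u^{J\prime}Vu^J,\qquad \hat s=s-Au^J.
\]
By \eqref{eq:kkt} and Lemma \ref{lem:cone}(a), we have $\hat\lambda_J/\sqrt n\to\lambda^J$, $\hat u\to u^J$ and $y\to A_J'\lambda^J$. In particular $\lambda^J\ge0$ and $\hat s\ge0$. For $J=\{j\}$, let $\tau^J=\min_{k\ne j}\hat s_k/\{\|a_k\|(1-c_{jk})\}$, with norms and correlations computed from $V^{-1}$.

Outside a null set of $Z$, the following hold for all of the finitely many possible $J$:
\begin{enumerate}
\item[(i)] no coordinate of $\lambda^J$ is zero;
\item[(ii)] $\hat s_k\ne0$ whenever $a_k$ is outside the row space of $A_J$;
\item[(iii)] $P(r,T^J,\tau^J)\ne\alpha$.
\end{enumerate}
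Indeed, the quantities in (i) and (ii) are infinite or are nonconstant affine functions of $Z$. For (iii), $T^J$ is a continuously distributed function of $A_JZ$, and $A_JZ$ is independent of $\hat s$.

\underline{Step 5: The RCC test.} Define $\lambda_n^J$ and $u_n^J$ as above, with $V(\tilde\theta)$ and $s_n$ in place of $V$ and $s$. They converge to $\lambda^J$ and $u^J$. By (i), eventually $\lambda_n^J>0$. By (ii), the rows outside the row space of $A_J$ are eventually slack at $u_n^J$. For a row inside it, $a_k'u_n^J=a_k'\hat u\le s_{n,k}$, because $A_Ju_n^J=A_J\hat u$. So $\tilde\theta+u_n^J/\sqrt n$ satisfies the Kuhn--Tucker conditions of the quadratic program that defines $T$. Therefore $\hat r=r$ eventually, and $P(\hat r,T,\hat\tau)\to P(r,T^J,\tau^J)$.

\underline{Step 6: The CD test.} By \eqref{eq:pt} and Lemma \ref{lem:llt}, $n^{d/2}f_{\hat\theta}(x(t))$ converges to $\varphi_V(0)e^{-t^2T^J/2}$. It is dominated by a multiple of $e^{-c|t|}$, because $A_J'\lambda^J\ne0$. For $r\ge2$, dominated convergence gives $p\to\Pr(\chi_r^2>T^J)$.

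For $J=\{j\}$, we have $\iota(t)\to1$ when $t>0$. Fix $t<0$ and put $w=|t|\sqrt{T^J}$. Eventually $x(t)\in M$, and the unrestricted estimator at $x(t)$ is $\hat\theta+n^{-1/2}\{tV^{-1}a_j\lambda^J+o(1)\}$. Expand the concave likelihood to second order around that estimator. As in \eqref{eq:dk}, this gives
\[
2\{I(x(t))-\bar g_k(x(t))\}\to\Big(\big(\hat s_k/\|a_k\|+wc_{jk}\big)^+\Big)^2.
\]
The limit is infinite if $\hat s_k=\infty$, and equals $w^2$ for $k=j$. By Lemma \ref{lem:facet}(c), $\iota(t)\to1\{w<\tau^J\}$ whenever $w\ne\tau^J$. Hence $p\to(1-\Phi(\sqrt{T^J}))/\Phi(\tau^J)$.

In both cases $p\to P(r,T^J,\tau^J)$. By Step 5 and (iii), the two tests eventually agree. Bounded convergence completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{} Al Mohamad, D., E. W. van Zwet, E. A. Cator and J. J. Goeman (2020). Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika} 107.
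\bibitem{} Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78.
\bibitem{} Andrews, I., J. Roth and A. Pakes (2023). Inference for linear conditional moment inequalities. \emph{Review of Economic Studies} 90.
\bibitem{} Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.
\bibitem{} Cohen, A. and H. B. Sackrowitz (1998). Directional tests for one-sided alternatives in multivariate models. \emph{Annals of Statistics} 26.
\bibitem{} Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90.
\bibitem{} Cox, G. F., X. Shi and Y. Shimizu (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.
\bibitem{} Davison, A. C., D. A. S. Fraser, N. Reid and N. Sartori (2014). Accurate directional inference for vector parameters in linear exponential families. \emph{Journal of the American Statistical Association} 109.
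\bibitem{} Di Caterina, C., N. Reid and N. Sartori (2021). Directional tests in Gaussian graphical models. arXiv:2103.15394.
\bibitem{} Donsker, M. D. and S. R. S. Varadhan (1976). Asymptotic evaluation of certain Markov process expectations for large time, III. \emph{Communications on Pure and Applied Mathematics} 29.
\bibitem{} Fithian, W., D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.
\bibitem{} Fraser, D. A. S. and H. Massam (1985). Conical tests: observed levels of significance and confidence regions. \emph{Statistische Hefte} 26.
\bibitem{} Iverson, G. J. and S. A. Harp (1987). A conditional likelihood ratio test for order restrictions in exponential families. \emph{Mathematical Social Sciences} 14.
\bibitem{} Koning, N. and P. Bekker (2019). Exact testing of many moment inequalities against multiple violations. arXiv:1904.12775.
\bibitem{} Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
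\bibitem{} McCormack, A., N. Reid, N. Sartori and S.-A. Theivendran (2019). A directional look at $F$-tests. \emph{Canadian Journal of Statistics} 47.
\bibitem{} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{} Rockafellar, R. T. and R. J.-B. Wets (1998). \emph{Variational Analysis}. Springer.
\bibitem{} Romano, J. P., A. M. Shaikh and M. Wolf (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82.
\bibitem{} Skovgaard, I. M. (1988). Saddlepoint expansions for directional test probabilities. \emph{Journal of the Royal Statistical Society B} 50.
\bibitem{} Sood, A. (2024). Selective inference is easier with $p$-values. arXiv:2411.13764.
\bibitem{} Wollan, P. C. and R. L. Dykstra (1986). Conditional tests with an order restriction as a null hypothesis. In \emph{Advances in Order Restricted Statistical Inference}. Springer.
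\end{thebibliography}
\end{document}
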